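\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\allowdisplaybreaks
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Sharp Convergence Rates of Gibbs Samplers in\\ Bayesian Penalized Regression Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The three variable Gibbs samplers for the Bayesian fused lasso, group lasso and sparse group lasso are known to be geometrically ergodic. We determine their rate of convergence $\rho_*$ in high dimensions, including the constant. With $n\ge5$ observations, $p$ covariates and $p/(n\log n)^2\to\infty$, we prove that $1-\rho_*\sim\gamma/(2p)$, where $1/\gamma$ is the Poincar\'e constant of the one-dimensional posterior of the log error standard deviation. The result is uniform over all responses, model matrices, groupings and tuning parameters. It follows from a non-asymptotic approximation to the solution operator of the Poisson equation, valid for all $n$ and $p$ and for every penalty that is a sum of Euclidean norms. This approximation also gives the asymptotic variance of Monte Carlo averages, and the threshold $p\approx n^2$ at which it becomes accurate is optimal up to logarithms.
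\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that a response $y\in\real^n$ is regressed on the columns of an $n\times p$ matrix $X$. Many Bayesian versions of penalized least squares have the hierarchical form
\begin{equation}\label{eq:model}
\begin{aligned}
Y\mid\beta,\sigma^2&\sim N_n(X\beta,\sigma^2I_n), & \beta\mid\eta,\sigma^2&\sim N_p(0,\sigma^2\Sigma_\eta),\\
\eta&\sim p(\eta), & \sigma^2&\sim\text{Inverse-Gamma}(\alpha,\xi),
\end{aligned}
\end{equation}
with fixed $\alpha,\xi\ge0$. Examples are the Bayesian lasso \citep{park}, the Bayesian fused lasso and group lasso \citep{kyung}, and the Bayesian sparse group lasso \citep{xu}. The standard way to sample the posterior is to update $\sigma^2$, $\eta$ and $\beta$ in turn from their full conditionals.

\citet{vats} proved that this Gibbs sampler is geometrically ergodic in the fused, group and sparse group models when $n\ge3$. The proof uses drift and minorization. Its drift rate tends to one as $p$ grows, which suggests slow convergence, but it does not identify the rate of convergence or the variance in the Markov chain central limit theorem (CLT). We determine both when $p$ is large.

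Let $N=n+2\alpha$, and let
\begin{equation}\label{eq:gamma}
\gamma=\inf_{\Phi}\frac{\E[\Phi'(\log\sigma)^2\mid y]}{\Var[\Phi(\log\sigma)\mid y]},
\end{equation}
where the infimum is over nonzero smooth functions with compact support. We show that, for $N\ge5$, the best geometric rate $\rho_*$ in each of the three models satisfies
\begin{equation}\label{eq:headline}
1-\rho_*=\frac{\gamma}{2p}\,\{1+o(1)\}\qquad\text{as}\qquad\frac{p}{(N\log N)^2}\to\infty .
\end{equation}
The error is uniform in $X$, $y$, $\xi$, the groups and the tuning parameters. To first order, these affect the rate only through the marginal posterior of $\sigma$. We also show that $N-1\le\gamma\le2N-4$. The drift rate $p/(p+N-2)$ of \citet{vats} is therefore asymptotically the most favorable case, and no data set makes the sampler more than about twice as slow.

Earlier work on these samplers is of three kinds. The first is qualitative. \citet{khare} proved geometric ergodicity for the Bayesian lasso. \citet{rajaratnam19} and \citet{jin} studied variants that update $(\beta,\sigma^2)$ jointly, and showed that the three variable chains are not Hilbert--Schmidt. The second kind gives polynomial upper bounds by conductance. For the two block lasso sampler, \citet{lee} obtained a warm-start mixing time of order $p^2(p\log p+n\log n)^2$ under polynomial bounds on the data, and \citet{cui} treated lasso priors with other log-concave likelihoods. The third kind is closest to our result. \citet[Theorem 3.1]{rajaratnam15} found the exact rate $p/(n+p-2)$ for $n\ge5$ when $\Sigma_\eta$ is a fixed multiple of the identity and $\alpha=\xi=0$. For the lasso they obtained a lower bound on the autocorrelation of $\sigma^2$. When $\Sigma_\eta$ is fixed, the draws of $\sigma^2$ form a Markov chain. In \eqref{eq:model} they generally do not, and the sampler is not reversible. Our main task is to prove that, for every data set, $\beta/\sigma$ and $\eta$ equilibrate much faster than $\sigma$.

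Section~\ref{sec:background} fixes the Markov chain terminology. Section~\ref{sec:general} states the main results for a general penalty. Sections~\ref{sec:bfl}, \ref{sec:bgl} and~\ref{sec:bsgl} apply them to the three models, and Section~\ref{sec:discussion} discusses what remains open. The proofs are in the appendices.

\section{Markov Chain Background}\label{sec:background}

Write $\pi$ for the posterior of $(\beta,\eta,\sigma^2)$. The norm and inner product of $L^2(\pi)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, the subspace of centered functions is $L^2_0$, and operator norms are taken on $L_0^2$. The Euclidean norm is $|\cdot|$. The letters $c$ and $C$ denote positive universal constants whose values may change between occurrences.

One iteration of the sampler draws $\sigma^2$, then $\eta$, then $\beta$. Its Markov operator is a product of orthogonal projections,
\[
P=P_\sigma P_\eta P_\beta,\qquad P_\sigma=\E[\,\cdot\mid\beta,\eta],\quad P_\eta=\E[\,\cdot\mid\beta,\sigma],\quad P_\beta=\E[\,\cdot\mid\eta,\sigma].
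\]
Here and below, conditioning on $y$ is understood. Geometric ergodicity means that
\begin{equation}\label{eq:ge}
\|P^t(x,\cdot)-\pi\|_{TV}\le M(x)\rho^t,\qquad t\ge1,
\end{equation}
for some $\rho<1$ and some everywhere finite $M$. The \emph{rate of convergence} $\rho_*$ is the infimum of the $\rho\in(0,1]$ for which \eqref{eq:ge} holds with $M$ finite $\pi$-almost everywhere.

If $\|P\|<1$, then $I-P$ is invertible on $L_0^2$. The averages of any $f\in L_0^2$ along the stationary chain then satisfy a CLT \citep{gordin}, with asymptotic variance
\begin{equation}\label{eq:avar}
\mathrm{AVar}(f)=2\langle f,(I-P)^{-1}f\rangle-\|f\|^2 .
\end{equation}
The ratio $\mathrm{AVar}(f)/\|f\|^2$ is the number of iterations per effective sample.

We compare $P$ with a diffusion on the line. Let $e^{-U(s)}$ be the posterior density of $s=\log\sigma$, and put
\[
L\Phi=-\Phi''+U'\Phi',\qquad \Pi f=\E[f\mid\sigma].
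\]
The number $\gamma$ in \eqref{eq:gamma} is the spectral gap of the self-adjoint operator $L$. When $\gamma>0$, the operator $L^{-1}\Pi$ is self-adjoint and nonnegative on $L^2_0$, with norm $1/\gamma$.

\section{Bayesian Sum-of-Norms Regression}\label{sec:general}

Let $D_1,\dots,D_K$ be nonzero matrices with $p$ columns whose kernels intersect only in $0$. They define the penalty
\[
G(\beta)=\sum_{k=1}^K|D_k\beta| ,
\]
with the tuning parameters absorbed in the $D_k$. In \eqref{eq:model}, take $\eta\in\real_+^K$ and
\begin{equation}\label{eq:prior}
\Sigma_\eta^{-1}=\sum_{k=1}^K\eta_k^{-2}D_k^TD_k,\qquad p(\eta)\propto\det(\Sigma_\eta)^{1/2}e^{-|\eta|^2/2}.
\end{equation}
By \eqref{eq:integral} below, this prior is proper, and the prior density of $\beta$ given $\sigma$ is proportional to $\sigma^{-p}e^{-G(\beta)/\sigma}$. Throughout we assume that $n\ge1$ and that $\xi>0$ or $y\ne0$. The latter condition is equivalent to propriety of the posterior.

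\subsection{Gibbs Sampler for Bayesian Sum-of-Norms Regression}

Put $H_\eta=X^TX+\Sigma_\eta^{-1}$ and $R=2\xi+|y-X\beta|^2+\beta^T\Sigma_\eta^{-1}\beta$. In the order of updating, the full conditionals are
\begin{align*}
\sigma^2\mid\beta,\eta&\sim\text{Inverse-Gamma}\big((N+p)/2,\;R/2\big),\\
\eta_k^{-2}\mid\beta,\sigma^2&\overset{\text{ind}}{\sim}\text{Inverse-Gaussian}\big(\sigma/|D_k\beta|,\;1\big),\\
\beta\mid\eta,\sigma^2&\sim N_p\big(H_\eta^{-1}X^Ty,\;\sigma^2H_\eta^{-1}\big).
\end{align*}
If $D_k\beta=0$, then $\eta_k$ is half-normal. Our error terms involve only
\begin{equation}\label{eq:Lambda}
\Lambda=\big(N+\sqrt{p+K}\,\big)\log(2+p/N),\qquad \Delta=\Lambda+\sqrt{\Lambda p/N}.
\end{equation}

\begin{theorem}\label{thm:rate}
The three variable Gibbs sampler is geometrically ergodic, and
\[
\frac1{1-\rho_*}\le\frac{2p}{\gamma}+C\Delta .
\]
If $N\ge5$, then
\[
\left|\frac1{1-\rho_*}-\frac{2p}{\gamma}\right|\le C\Delta .
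\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:rate}.
\end{proof}

Theorem~\ref{thm:rate} is deduced from the following approximation in operator norm.

\begin{theorem}\label{thm:resolvent}
The Markov operator satisfies $\|P\|\le1-c/(\Lambda+p/N)$ and
\begin{equation}\label{eq:resolvent}
\big\|(I-P)^{-1}-2p\,L^{-1}\Pi\big\|\le C\Delta .
\end{equation}
Consequently, for every $f\in L_0^2$,
\[
\big|\mathrm{AVar}(f)-4p\,\langle\Pi f,L^{-1}\Pi f\rangle\big|\le C\Delta\|f\|^2,
\]
and the supremum of $\mathrm{AVar}(f)/\|f\|^2$ differs from $4p/\gamma$ by at most $C\Delta$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:resolvent}.
\end{proof}

The leading term always has order $p/N$.

\begin{proposition}\label{prop:gamma}
We have $N/4\le\gamma\le2N$. If $N>4$, then $N-1\le\gamma\le2N-4$, and $\gamma=2N-4$ when $X^Ty=0$. If $N\ge5$, then the spectrum of $L$ in $(0,41\gamma/40)$ consists of at most two eigenvalues, counted with multiplicity.
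\end{proposition}
\begin{proof}
See Appendix~\ref{app:gamma}.
\end{proof}

\begin{remark}\label{rem:regime}
Let $\epsilon=\Lambda N/p$. The ratio of $\Delta$ to $2p/\gamma$ is at most $\epsilon+\sqrt\epsilon$. If $K\le2p$, then
\[
\epsilon\le\left(\frac{N^2}{p}+\frac{\sqrt3\,N}{\sqrt p}\right)\log\left(2+\frac pN\right),
\]
which tends to zero when $p/(N\log 2N)^2\to\infty$. This gives \eqref{eq:headline}.
\end{remark}

\begin{remark}\label{rem:sharp}
For all $n,p\ge2$ there is a Bayesian lasso problem for which the left side of \eqref{eq:resolvent} is at least $cn$. The relative error in \eqref{eq:resolvent} therefore cannot vanish uniformly unless $p/n^2\to\infty$. There are also lasso problems with $\gamma$ arbitrarily close to $N-1$, so the constant in \eqref{eq:headline} does depend on the data. Both examples are in Appendix~\ref{app:examples}.
\end{remark}

\section{Bayesian Fused Lasso}\label{sec:bfl}

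The fused lasso has penalty $\lambda_1\sum_i|\beta_i|+\lambda_2\sum_i|\beta_{i+1}-\beta_i|$, where $\lambda_1,\lambda_2>0$. In the hierarchy of \citet{kyung}, as corrected by \citet{vats}, the prior covariance matrix $\Sigma_{\tau,w}$ and the mixing density are given by
\begin{align*}
\beta^T\Sigma_{\tau,w}^{-1}\beta&=\sum_{i=1}^p\frac{\beta_i^2}{\tau_i^2}+\sum_{i=1}^{p-1}\frac{(\beta_{i+1}-\beta_i)^2}{w_i^2},\\
p(\tau^2,w^2)&\propto\det(\Sigma_{\tau,w})^{1/2}\prod_{i=1}^p\tau_i^{-1}e^{-\lambda_1^2\tau_i^2/2}\prod_{i=1}^{p-1}w_i^{-1}e^{-\lambda_2^2w_i^2/2}.
\end{align*}
We have written $\lambda_1^2$ and $\lambda_2^2$ in the exponents to agree with the full conditionals of \citet{vats}.

\subsection{Gibbs Sampler for the Bayesian Fused Lasso}

The three blocks are $\sigma^2$, $(\tau^2,w^2)$ and $\beta$.

\begin{corollary}
Theorems~\ref{thm:rate} and~\ref{thm:resolvent} hold for this sampler with $K=2p-1$. For $N\ge5$, its rate satisfies \eqref{eq:headline} uniformly in $X,y,\xi,\lambda_1,\lambda_2$.
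\end{corollary}
\begin{proof}
Let the $D_k$ be the rows $\lambda_1e_i^T$ and $\lambda_2(e_{i+1}-e_i)^T$, where the $e_i$ are the coordinate vectors. The substitution $\eta=(\lambda_1\tau,\lambda_2w)$ gives \eqref{eq:prior}. A bijective change of variables within a block does not affect the sampler. Now apply Remark~\ref{rem:regime}.
\end{proof}

\section{Bayesian Group Lasso}\label{sec:bgl}

Split $\beta$ into groups $\beta_{G_1},\dots,\beta_{G_J}$ of sizes $m_1,\dots,m_J$. For the penalty $\lambda\sum_j|\beta_{G_j}|$ with $\lambda>0$, \citet{kyung} take, independently over groups,
\[
\beta_{G_j}\mid\sigma^2,\tau_j^2\sim N_{m_j}(0,\sigma^2\tau_j^2I_{m_j}),\qquad\tau_j^2\sim\text{Gamma}\big((m_j+1)/2,\;\lambda^2/2\big).
\]

\subsection{Gibbs Sampler for the Bayesian Group Lasso}

The three blocks are $\sigma^2$, $\tau^2$ and $\beta$. Groups of size one give the Bayesian lasso.

\begin{corollary}
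Theorems~\ref{thm:rate} and~\ref{thm:resolvent} hold for this sampler with $K=J$. For $N\ge5$, its rate satisfies \eqref{eq:headline} uniformly in $X,y,\xi,\lambda$ and the groups.
\end{corollary}
\begin{proof}
Take $D_j\beta=\lambda\beta_{G_j}$ and $\eta_j=\lambda\tau_j$. The prior density of $\eta$ is proportional to $\prod_j\eta_j^{m_j}e^{-\eta_j^2/2}$, which is \eqref{eq:prior}.
\end{proof}

\section{Bayesian Sparse Group Lasso}\label{sec:bsgl}

The sparse group penalty is $\lambda_1\sum_j|\beta_{G_j}|+\lambda_2\sum_i|\beta_i|$, where $\lambda_1,\lambda_2>0$. In the model of \citet{xu}, the coefficients are conditionally independent with $\beta_i\sim N(0,\sigma^2v_i)$. Here $v_i=(\tau_j^{-2}+w_i^{-2})^{-1}$ for $i\in G_j$, and
\[
p(\tau^2,w^2)\propto\prod_{i=1}^pv_i^{1/2}w_i^{-1}e^{-\lambda_2^2w_i^2/2}\prod_{j=1}^J\tau_j^{-1}e^{-\lambda_1^2\tau_j^2/2}.
\]

\subsection{Gibbs Sampler for the Bayesian Sparse Group Lasso}

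The three blocks are $\sigma^2$, $(\tau^2,w^2)$ and $\beta$.

\begin{corollary}
Theorems~\ref{thm:rate} and~\ref{thm:resolvent} hold for this sampler with $K=J+p$. For $N\ge5$, its rate satisfies \eqref{eq:headline} uniformly in $X,y,\xi,\lambda_1,\lambda_2$ and the groups.
\end{corollary}
\begin{proof}
Let the $D_k$ be the maps $\beta\mapsto\lambda_1\beta_{G_j}$ and $\beta\mapsto\lambda_2\beta_i$, and put $\eta=(\lambda_1\tau,\lambda_2w)$. Since $\det\Sigma_\eta=\prod_iv_i$, this gives \eqref{eq:prior}.
\end{proof}

\section{Discussion}\label{sec:discussion}

Once $p$ exceeds $n^2$ by more than a squared logarithm, the slow motion of these samplers is that of $\sigma$. For a square integrable function with $\Pi f=0$, Theorem~\ref{thm:resolvent} shows that an effective sample costs $o(p/n)$ iterations. For the worst function it costs about $4p/\gamma$. This quantifies the loss caused by updating $\beta$ and $\sigma^2$ separately, which motivated the blocked samplers of \citet{rajaratnam19} and \citet{jin}.

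The results have limits. When $p$ is of order $n^2$ or smaller, they give upper bounds but do not identify the rate. For $N<5$, Theorem~\ref{thm:resolvent} holds in full, but we have proved only the upper bound on $\rho_*$. We have not evaluated the universal constants or the function $M$ in \eqref{eq:ge}, and we do not claim that $\Delta$ is the smallest possible error. Finally, the tuning parameters are fixed. A prior on them can destroy the log-concavity used in the proof.

\appendix

\section{Preliminaries}\label{app:prelim}

Put $\omega=1/\sigma$ and $\theta=\beta/\sigma$, and let $S(\eta)=\min_\beta R$. The function $S$ is nonincreasing in each coordinate, and $0<S\le2\xi+|y|^2$. For $a>0$ and $b\ge0$,
\begin{equation}\label{eq:integral}
\int_0^\infty e^{-at^2/2-b/(2t^2)}\,dt=\sqrt{\frac{\pi}{2a}}\;e^{-\sqrt{ab}}.
\end{equation}
The following facts are read off from the posterior density.
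\begin{itemize}
\item Given $(\theta,\omega)$, the $\eta_k$ are independent. With $x=|D_k\theta|$, the density of $\eta_k$ is $q_x(t)=\sqrt{2/\pi}\,e^{x-t^2/2-x^2/(2t^2)}$. By \eqref{eq:integral}, under $q_x$,
\begin{equation}\label{eq:qmoments}
\E\frac{x^2}{\eta_k^2}=x,\qquad\E\eta_k^2=1+x,\qquad\E e^{\eta_k^2/4}\le\sqrt2\,e^x,\qquad\E e^{x^2/(4\eta_k^2)}\le e^x .
\end{equation}
\item Given $(\eta,\omega)$, we have $\theta=\omega H_\eta^{-1}X^Ty+H_\eta^{-1/2}Z$ with $Z\sim N_p(0,I_p)$. Moreover,
\[
W:=\omega^2R=W_1+W_2,\qquad W_1=\omega^2S(\eta),\qquad W_2=|Z|^2 .
\]
\item Given $\eta$, we have $W_1\sim\chi^2_N$. Given $(\beta,\eta)$, we have $W\sim\chi^2_{N+p}$.
\item The density of $z=(\theta,\omega)$ is proportional to
\begin{equation}\label{eq:logconcave}
\omega^{N-1}\exp\big\{-\xi\omega^2-|\omega y-X\theta|^2/2-G(\theta)\big\}.
\end{equation}
It is log-concave. This change of variables was used for the lasso by \citet{park} and \citet{lee}.
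\end{itemize}
Let $\pi_0$ be the law of $(\theta,\eta)$ with density proportional to $\exp\{-\theta^TH_\eta\theta/2-|\eta|^2/2\}$, and let $\E_0$ be its expectation. This is the conditional posterior in the limiting case $\omega=0$. Define
\[
\psi(\omega)=-\log\E_0e^{-\omega^2S/2},\qquad m(\omega)=\omega\psi'(\omega).
\]
The law of $\eta$ given $\omega$ has density $e^{\psi(\omega)-\omega^2S/2}$ with respect to $\pi_0$. The density of $\omega$ is proportional to $\omega^{N-1}e^{-\psi(\omega)}$.

We use the following standard results.
\begin{enumerate}
\item[(R1)] Marginals of log-concave densities are log-concave \citep{prekopa}.
\item[(R2)] Under a log-concave law, the $L^2$ norm of a seminorm is at most $C$ times its mean \citep{borell}.
\item[(R3)] For a centered Gaussian vector $Z$, a symmetric convex set $A$ and a vector $a$, we have $\Pr(Z+a\in A)\le\Pr(Z\in A)$ \citep{anderson}.
\item[(R4)] Suppose that the logarithm of a smooth positive density on $\real_+^K$ has nonnegative mixed second partial derivatives. Then any two coordinatewise nondecreasing square integrable functions have nonnegative covariance. This is the FKG inequality; see \citet{karlin}.
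\item[(R5)] A $1$-Lipschitz function of a standard Gaussian vector differs from its mean by at most $C\sqrt j$ in $L^j$, for $j\ge2$ \citep{bakry}.
\item[(R6)] Let $e^{-V}$ be a smooth positive probability density on $\real$. The operator $L_V\Phi=-\Phi''+V'\Phi'$ is essentially self-adjoint on $C_c^\infty(\real)$, and its kernel consists of the constants. Thus $L_VC_c^\infty$ is dense in the centered $L^2$ functions. For $\Phi\in C_c^\infty$, Bochner's identity $\E(L_V\Phi)^2=\E[\Phi''^2+V''\Phi'^2]$ holds \citep{bakry}.
\item[(R7)] Suppose that, for a stationary reversible chain $(\zeta_t)$, we have $\Pr(\zeta_0\in A,\zeta_1\notin A)\ge\phi\Pr(\zeta_0\in A)$ whenever $\Pr(\zeta_0\in A)\le1/2$. Then its Dirichlet form is at least $c\phi^2$ times the variance \citep{lawler}.
\item[(R8)] Let $g_1,g_2$ be continuous integrable functions on $\real^d$ with positive integrals. There are $a,b\in\real^d$ and an affine $\ell:[0,1]\to[0,\infty)$ such that $\int_0^1g_i((1-t)a+tb)\ell(t)^{d-1}dt>0$ for $i=1,2$. This is the localization lemma of \citet{lovasz}.
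\end{enumerate}

\subsection{Useful Lemmas}

\begin{lemma}\label{lem:m}
We have $m(\omega)=\E[W_1\mid\omega]$ and
\[
\Var(W_1\mid\omega)\le m,\qquad m\le\omega m'\le2m,\qquad0\le\psi\le m .
\]
In particular, $m$ increases continuously from $0$ to $\infty$. At $\omega=e^{-s}$, we have $U'=N-m$ and $m\le U''\le2m$.
\end{lemma}
\begin{proof}
Since $S$ is bounded, we may differentiate under $\E_0$. This gives $m=\E[W_1\mid\omega]>0$ and $\omega^2\psi''=m-\Var(W_1\mid\omega)$. Up to a constant, $e^{-\psi}$ is the integral over $\theta$ of the exponential factor in \eqref{eq:logconcave}. So $\psi$ is convex by (R1), and $0\le\omega^2\psi''\le m$. The assertions follow from $\psi(0)=0$, from $\omega m'=m+\omega^2\psi''$, and from $U(s)=Ns+\psi(e^{-s})+\text{const}$.
\end{proof}

\begin{lemma}\label{lem:weighted}
In (R6), suppose that $V$ is convex. If $u,k\in C_c^\infty$ satisfy $u'=kV'$, then $\Var(u)\le4\E k^2$.
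\end{lemma}
\begin{proof}
Let $\Phi\in C_c^\infty$. Bochner's identity gives $\E\Phi''^2\le\E(L_V\Phi)^2$, and $V'\Phi'=L_V\Phi+\Phi''$. Hence
\[
\E[u\,L_V\Phi]=\E[kV'\Phi']\le2(\E k^2)^{1/2}\{\E(L_V\Phi)^2\}^{1/2}.
\]
The functions $L_V\Phi$ are dense among centered functions.
\end{proof}

Define
\[
\cE(f)=\|f-P_\beta f\|^2+\|f-P_\eta f\|^2+\|f-P_\sigma f\|^2 .
\]
Estimates of the next type are familiar for products of projections; see \citet{badea} and, for Gibbs samplers, \citet{chlebicka}.

\begin{lemma}\label{lem:proj}
For real or complex $f,g\in L^2(\pi)$,
\[
\cE(f)\le6(\|f\|^2-\|Pf\|^2)\le12\,\mathrm{Re}\langle f,(I-P)f\rangle,\qquad|\langle g,(I-P)f\rangle|\le7\sqrt{\cE(f)\cE(g)}.
\]
\end{lemma}
\begin{proof}
Let $(P_1,P_2,P_3)=(P_\beta,P_\eta,P_\sigma)$. Put $f_0=f$, $f_i=P_if_{i-1}$ and $a_i=\|f_{i-1}-f_i\|$. Then $\sum a_i^2=\|f\|^2-\|Pf\|^2$ and $\|f-P_if\|\le\|f-f_i\|\le a_1+\dots+a_i$. This proves the first inequality. The second follows from $2\,\mathrm{Re}\langle f,Pf\rangle\le\|f\|^2+\|Pf\|^2$. For the last, $a_i\le\sqrt{\cE(f)}+\sum_{j<i}a_j$, so $\sum a_i\le7\sqrt{\cE(f)}$. Now use $\langle g,(I-P)f\rangle=\sum_i\langle g-P_ig,f_{i-1}-f_i\rangle$.
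\end{proof}

\section{Proof of Proposition~\ref{prop:gamma}}\label{app:gamma}

We use an intertwining substitution, in the manner of \citet{bonnefont}. Keep $\psi$ fixed, and regard $N>0$ as a free parameter in $U$. Let $0=\gamma_0(N)\le\gamma_1(N)\le\cdots$ be the min--max values of $L$, so that $\gamma=\gamma_1(N)$.

For $\Phi\in C_c^\infty$ and $\kappa\in\real$, write $\Phi'=a=e^{\kappa s}b$. Then $\langle\Phi,L\Phi\rangle=\E a^2$. Bochner's identity, an integration by parts and $U'=N-m$ give
\begin{equation}\label{eq:intertwine}
\|L\Phi\|^2=\E[e^{2\kappa s}b'^2]+\E\big[\{\kappa(N-\kappa)+U''-\kappa m\}a^2\big].
\end{equation}
Take $\kappa=\min(1,N/2)$ and use $U''\ge m$. We get $\gamma_1(N)\ge N-1$ for $N\ge2$ and $\gamma_1(N)\ge N^2/4$ for $N\le2$. Thus $\gamma_1(N)\ge N/4$ for $N\ge1$. In the other direction,
\[
1/\gamma\ge\Var(s)\ge\E\Var(s\mid\eta)=\tfrac14\Var(\log\chi_N^2)\ge1/(2N).
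\]

Let $N>4$. Then $\sigma^2=e^{2s}$ and $L\sigma^2=(2N-4)\sigma^2-2m/\omega^2$ are square integrable, so $\sigma^2$ is in the domain of $L$. Since $\omega m'\le2m$, the bounded function $m/\omega^2$ is nondecreasing in $\sigma$. Therefore $\Cov(\sigma^2,L\sigma^2)\le(2N-4)\Var(\sigma^2)$, and $\gamma\le2N-4$. If $X^Ty=0$, then $S$ is constant and $U''=2m$. In that case \eqref{eq:intertwine} with $\kappa=2$ gives $\gamma\ge2N-4$.

Because $C_c^\infty$ is a core and $\gamma_1(N)>0$, the value $\gamma_j(N)$ is the min--max of $\|L\Phi\|^2/\langle\Phi,L\Phi\rangle$ over $j$-dimensional subspaces of $C_c^\infty$, for $j\ge1$. By \eqref{eq:intertwine} with $\kappa=1$, this ratio is at least
\[
N-1+\frac{\E[e^{2s}b'^2]}{\E[e^{2s}b^2]} .
\]
The fraction is the Rayleigh quotient for the parameter $N-2$, and $\Phi\mapsto b$ is injective. Hence $\gamma_j(N)\ge N-1+\gamma_{j-1}(N-2)$ for $N>2$. For $N\ge5$, two applications give
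\[
\gamma_3(N)\ge2N-4+\gamma_1(N-4)\ge\gamma+(N-4)/4\ge\gamma+N/20\ge41\gamma/40 .
\]
The min--max principle completes the proof. \qed

\section{Relaxation of the Fast Variables}\label{app:fast}

This appendix proves the main estimate.

\begin{proposition}\label{prop:fast}
For every $f\in L^2(\pi)$, we have $\|f-\Pi f\|^2\le C\Lambda\,\cE(f)$.
\end{proposition}

We first show that separable functions of the $|D_k\theta|$ are concentrated. We then reduce a conductance inequality to line segments, on which concentration of a convex function limits how quickly the conditional law of $\eta$ can change. The idea of combining localization with concentration of a convex function goes back at least to \citet{bobkov}, who used the squared Euclidean norm.

Let $m_*=N+\sqrt{p+K}$, and define $\omega_*$ by $m(\omega_*)=m_*$. Call $\mu$ \emph{admissible} if it is the posterior conditioned either on a single value $\omega\in(0,\omega_*]$ or on the event $\{\omega>\omega_*\}$. The law of $\eta$ given $(\theta,\omega)$ and the law of $\theta$ given $(\eta,\omega)$ are the same under $\mu$ as under $\pi$. The law of $z$ under $\mu$ is log-concave.

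\subsection{Concentration}

\begin{lemma}\label{lem:conc}
Let $F(\theta)=\sum_k\varphi_k(|D_k\theta|)$, where each $\varphi_k$ is nondecreasing and $1$-Lipschitz, with $\varphi_k(0)=0$. For every admissible $\mu$,
\[
\E_\mu\exp\{|F-\E_\mu F|/(Cm_*)\}\le2 .
\]
\end{lemma}
\begin{proof}
Write $\|\cdot\|_j$ for the $L^j(\mu)$ norm. It suffices to prove that $\|F-\E_0F\|_j\le Cjm_*$ for $j\ge2$. The bounds in the first two steps also hold for $\mu=\pi_0$, where $\omega=W_1=0$.

\emph{Step 1: the variable $W_1$.} For a fixed $\omega\le\omega_*$, we have $\E_\mu e^{W_1/2}=e^{\psi(\omega)}\le e^{m_*}$. For the remaining law, Lemma~\ref{lem:m} gives $0\le\psi\le4m_*$ on $(0,2\omega_*]$. Comparing the masses of $(0,\omega_*]$ and $(\omega_*,2\omega_*]$ shows that $\pi(\omega>\omega_*)\ge e^{-4m_*}/2$. Since $W_1\sim\chi_N^2$ under $\pi$, it follows that $\E_\mu e^{W_1/4}\le2^{N/2+1}e^{4m_*}$. In both cases $\|W_1\|_j\le C(m_*+j)$.

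\emph{Step 2: the penalty.} Put $J=2\xi\omega^2+|\omega y-X\theta|^2$. Then $J\le2W_1+2|XH_\eta^{-1/2}Z|^2$. The matrix $XH_\eta^{-1/2}$ is a contraction of rank at most $n$, so $\|J\|_j\le C(m_*+j)$. By \eqref{eq:qmoments}, $G(\theta)=\E[W_1+W_2-J\mid\theta,\omega]$. Since $\|W_2-p\|_j\le Cj\sqrt p$, Jensen's inequality gives
\begin{equation}\label{eq:Gconc}
\|G(\theta)-p\|_j\le Cjm_* .
\end{equation}

\emph{Step 3: fluctuations given $(\eta,\omega)$.} By \eqref{eq:qmoments}, $\E[e^{|\eta|^2/4}\mid\theta,\omega]\le e^{K+G(\theta)}$. Together with \eqref{eq:Gconc}, this gives $\||\eta|^2\|_j\le C(K+p+jm_*)\le Cjm_*^2$. The Cauchy--Schwarz inequality gives $G(h)\le|\eta|(h^TH_\eta h)^{1/2}$ for all $h$, so $F$ is an $|\eta|$-Lipschitz function of $Z$. Put $\bar F=\E[F\mid\eta,\omega]$. By (R5),
\begin{equation}\label{eq:given}
\|F-\bar F\|_j\le C\sqrt j\,\||\eta|\|_j\le Cjm_* .
\end{equation}

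\emph{Step 4: the conditional mean under $\pi_0$.} Put $\bar F_0(\eta)=\E_0[F\mid\eta]$, and define $\bar G$ and $\bar G_0$ in the same way. By (R3), $\bar F\ge\bar F_0$. Increasing a coordinate of $\eta$ increases $H_\eta^{-1}$, which amounts to adding an independent Gaussian vector. So (R3) also shows that $\bar F_0$ is coordinatewise nondecreasing. The function $G-F$ satisfies the hypotheses of the lemma, and the same statements apply to it.

Under $\pi_0$, the density of $\eta$ is proportional to $e^{-|\eta|^2/2}\det(H_\eta)^{-1/2}$. For $k\ne l$, the mixed derivative of its logarithm is
\[
2\eta_k^{-3}\eta_l^{-3}\,\mathrm{tr}\big(H_\eta^{-1}D_k^TD_kH_\eta^{-1}D_l^TD_l\big)\ge0,
\]
so (R4) applies. Let $A$ and $A'$ be the centered versions of $\bar F_0$ and $\bar G_0-\bar F_0$. By convexity,
\[
|A+A'|^j\ge|A|^j+j|A|^{j-2}AA' .
\]
The last term has nonnegative mean by (R4). Using \eqref{eq:Gconc} for $\pi_0$, we obtain
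\begin{equation}\label{eq:zero}
\E_0|\bar F_0-\E_0F|^j\le\E_0|\bar G_0-\E_0G|^j\le(Cjm_*)^j .
\end{equation}

\emph{Step 5: the conditional mean under $\mu$.} The law of $\eta$ given $\omega$ has a bounded nondecreasing density with respect to $\pi_0$. The function $(\E_0F-\bar F_0)_+^j$ is nonincreasing. Thus (R4), the inequality $\bar F\ge\bar F_0$ and \eqref{eq:zero} give
\[
\|(\E_0F-\bar F)_+\|_j\le Cjm_* .
\]
The same bound holds with $G-F$ in place of $F$. Now
\[
\bar F-\E_0F=(\bar G-\E_0G)+\{\E_0(G-F)-(\bar G-\bar F)\},
\]
and $\|\bar G-\E_0G\|_j\le Cjm_*$ by \eqref{eq:Gconc} for $\mu$ and for $\pi_0$. This bounds the positive part of $\bar F-\E_0F$ as well. Combine these bounds with \eqref{eq:given}.
\end{proof}

\subsection{A Convex Test Function}

Fix an admissible $\mu$. Put $c_k=(\E_\mu|D_k\theta|^2)^{1/2}>0$ and $\varepsilon=m_*/(p+m_*)$. By (R2) and \eqref{eq:Gconc}, $\varepsilon\sum_kc_k\le Cm_*$. Define the convex functions
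\[
B(\theta)=\sum_k\varphi_k(|D_k\theta|),\qquad\Gamma(\theta)=\sum_k\Big(|D_k\theta|-\frac{c_k}{2\varepsilon}\Big)_+,
\]
where
\[
\varphi_k(0)=0,\qquad\varphi_k'(x)=\log\Big(1+\frac{\min(x,c_k/\varepsilon)}{\varepsilon c_k}\Big).
\]
In what follows, $0/0$ is read as $0$.

\begin{lemma}\label{lem:twopoint}
If $\theta_\kappa=(1-\kappa)\theta_0+\kappa\theta_1$ with $1/4\le\kappa\le3/4$, then
\[
\sum_k\frac{|D_k(\theta_1-\theta_0)|^2}{|D_k\theta_0|+|D_k\theta_1|}\le11\{(1-\kappa)B(\theta_0)+\kappa B(\theta_1)-B(\theta_\kappa)\}+4\Gamma(\theta_0)+4\Gamma(\theta_1)+Cm_* .
\]
\end{lemma}
\begin{proof}
Fix $k$, and write $x_i=|D_k\theta_i|$, $x=\max(x_0,x_1)$ and $b=|D_k(\theta_1-\theta_0)|\le x_0+x_1$. Every summand of $B$ makes a nonnegative contribution to the braces. If $x>c_k/\varepsilon$, then $b^2/(x_0+x_1)\le2x\le4\{x-c_k/(2\varepsilon)\}$.

Suppose that $x\le c_k/\varepsilon$. Since $\varphi_k'$ is concave and vanishes at zero, $\varphi_k'(r)/r\ge\varphi_k''(r)=1/(r+\varepsilon c_k)$ for $0<r<x$. The Hessian of $v\mapsto\varphi_k(|v|)$ is therefore at least $I/(x+\varepsilon c_k)$ on the ball of radius $x$. The contribution to the braces is at least $(3/32)b^2/(x+\varepsilon c_k)$. Finally,
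\[
\frac{b^2}{x_0+x_1}\le\frac{b^2}{x_0+x_1+\varepsilon c_k}+\varepsilon c_k .
\]
Sum over $k$.
\end{proof}

For a sufficiently large universal constant $C_1$, the function
\[
\Psi(z)=\exp\Big\{\frac{|B-\E_\mu B|}{C_1\Lambda}\Big\}+\exp\Big\{\frac{\Gamma}{C_1\Lambda}\Big\}+\sqrt p\,\Big(\frac{\omega}{\omega_*}-1\Big)_+
\]
satisfies
\begin{equation}\label{eq:Psi}
\E_\mu\Psi\le5 .
\end{equation}
Indeed, $0\le\varphi_k'\le\log(1+\varepsilon^{-2})\le2\log(2+p/N)$. Also, $(x-a)_+\le x^2/(4a)$ gives $\E_\mu\Gamma\le\varepsilon\sum_kc_k/2\le Cm_*$. By Lemma~\ref{lem:conc}, the first two terms of $\Psi$ each have mean at most $2$. The density of $\omega$ is log-concave, and its logarithmic derivative at $\omega_*$ is $(N-1-m_*)/\omega_*\le-\sqrt p/\omega_*$. Hence the third term is stochastically smaller than a standard exponential variable.

\subsection{Conductance}

Given $z=(\theta,\omega)$, draw $\eta$ from its full conditional, and then set $R'=S(\eta)+\sigma^2\chi_p^2$ with a new independent chi-square variable. Let $Q_z$ be the law of $\zeta=(\eta,R')$.

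By \eqref{eq:integral}, the Hellinger affinity of $q_x$ and $q_{x'}$ is
\[
\exp\Big\{\frac{x+x'}2-\sqrt{\frac{x^2+x'^2}2}\Big\}\ge\exp\Big\{-\frac{(x-x')^2}{4(x+x')}\Big\}.
\]
The affinity of the laws of $e^{2s}\chi_p^2$ and $e^{2s'}\chi^2_p$ is $\cosh(s-s')^{-p/2}\ge e^{-p(s-s')^2/4}$. The affinity of $Q_z$ and $Q_{z'}$ is the product of these affinities, and the squared total variation distance is at most one minus the squared affinity. Thus, with $x_k=|D_k\theta|$ and $x_k'=|D_k\theta'|$,
\begin{equation}\label{eq:tv}
\sup_A|Q_z(A)-Q_{z'}(A)|^2\le\frac12\sum_k\frac{(x_k-x_k')^2}{x_k+x_k'}+\frac p2(s-s')^2 .
\end{equation}

\begin{lemma}\label{lem:needle}
Let $\nu$ be a probability measure on a nondegenerate segment in the support of $z$ under $\mu$. Suppose that its density is proportional to \eqref{eq:logconcave} times a log-concave function, and that $\E_\nu\Psi\le27$. Let $h(z)=Q_z(A)$ for a measurable set $A$. If $\E_\nu h\le2/3$, then
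\[
\E_\nu[h(1-h)]\ge c\Lambda^{-1/2}\,\E_\nu h .
\]
\end{lemma}
\begin{proof}
Parametrize the segment affinely by $t$, and let $w(t)$ be the density of $\nu$. Put $x_k(t)=|D_k\theta(t)|$ and $b_k=|D_k\,d\theta/dt|$. Each $x_k$ is convex and $b_k$-Lipschitz. For $t$ in the interior of the support, define
\[
u(t)=\min\{\nu(-\infty,t),\nu(t,\infty)\},\qquad r(t)=\frac{u(t)}{3w(t)} .
\]
Fix such a $t$, and write $u=u(t)$ and $r=r(t)$. After reflecting the segment, we may assume that $u=\nu(t,\infty)$.

\emph{Step 1: the density near $t$.} Let $\cI(v)$ be the value of $w$ at the point with right tail probability $v$. Log-concavity of $w$ implies that $\cI$ is concave. Hence $\cI(v)/v$ is nonincreasing and $\cI(v)/(1-v)$ is nondecreasing. It follows that $\cI(v)/\cI(u)\in[1/2,3/2]$ for $|v-u|\le u/2$. Therefore $[t-r,t+r]$ lies in the support, and
\begin{equation}\label{eq:flat}
w(t)/2\le w\le3w(t)/2\quad\text{on }[t-r,t+r].
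\end{equation}
Let $t_0$ be the first quartile, and put $\ell=t-t_0$. For $u\le v\le3/4$, we have $\cI(u)/4\le\cI(v)\le v\cI(u)/u$. Consequently,
\begin{equation}\label{eq:ell}
\ell=\int_u^{3/4}\frac{dv}{\cI(v)}\ge3r\log\frac3{4u}\ge r\max\{1,\log(1/u)\},
\end{equation}
and the middle half of $[t_0,t]$ has mass at least $\ell w(t)/8\ge u/24$.

\emph{Step 2: use of the test function.} On at least one side of any given point, a convex function is no smaller than its value at that point. Each side of $t$ and each side of $t_0$ has mass at least $u/2$. Markov's inequality and $\E_\nu\Psi\le27$ therefore show that $B-\E_\mu B$ and $\Gamma$ are at most $C\Lambda\log(1/u)$ at both points. They also show that $|B-\E_\mu B|\le C\Lambda\log(1/u)$ somewhere in the middle half of $[t_0,t]$. By Lemma~\ref{lem:twopoint} and $x_k(t_0)\le x_k(t)+b_k\ell$,
\[
\sum_k\frac{b_k^2\ell^2}{x_k(t)+b_k\ell}\le C\Lambda\log(1/u).
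\]
Using \eqref{eq:ell}, we obtain a bound that does not deteriorate in the tails:
\begin{equation}\label{eq:local}
\sum_k\frac{b_k^2r^2}{x_k(t)+b_kr}\le\frac r\ell\sum_k\frac{b_k^2\ell^2}{x_k(t)+b_k\ell}\le C\Lambda .
\end{equation}

\emph{Step 3: overlap.} Put $d_k=x_k(t+r)+x_k(t-r)-2x_k(t)\ge0$. The function $we^{G}$ is log-concave, so \eqref{eq:flat} gives $\sum_kd_k\le2\log2$. Let $0<\delta\le1$ and $|t'-t|\le\delta r$. Since $x_k$ is convex and nonnegative,
\[
|x_k(t')-x_k(t)|\le\delta\max_\pm|x_k(t\pm r)-x_k(t)|\le\delta\min\{b_kr,\;x_k(t)+d_k\}.
\]
Treating the cases $x_k(t)\ge d_k$ and $x_k(t)<d_k$ separately gives
\[
\frac{\{x_k(t')-x_k(t)\}^2}{x_k(t')+x_k(t)}\le\frac{3\delta^2b_k^2r^2}{x_k(t)+b_kr}+2\delta d_k .
\]

It remains to bound the last term of \eqref{eq:tv}. It vanishes unless $\mu$ is conditioned on $\{\omega>\omega_*\}$. In that case let $\bar t$ be the median of $\nu$. Since $v/\cI(v)$ is nondecreasing, $r\le r(\bar t)$. The points $\bar t\pm r(\bar t)$ lie in the support, where $\omega\ge\omega_*$. Thus
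\[
r\,|d\omega/dt|\le\omega(\bar t)-\omega_*\le2\E_\nu(\omega-\omega_*)\le54\,\omega_*/\sqrt p ,
\]
and $p\{s(t')-s(t)\}^2\le C\delta^2$. By \eqref{eq:tv} and \eqref{eq:local}, $|h(t')-h(t)|^2\le C(\delta^2\Lambda+\delta)$. Since $\Lambda>1$, we can choose $\delta=c\Lambda^{-1/2}$ so that, for every interior $t$,
\begin{equation}\label{eq:overlap}
|h(t')-h(t)|\le1/10\quad\text{whenever }|t'-t|\le\delta r(t).
\end{equation}

\emph{Step 4: conclusion.} Put $a=\E_\nu h$, which we may assume positive, and let $E=\{h>3/4\}$. If $\int_{E^c}h\,d\nu\ge a/2$, then $\E_\nu[h(1-h)]\ge a/8$. Otherwise $\nu(E)\ge a/2$, while $\nu(E^c)\ge1/9$ by Markov's inequality. The complement of the interval $\{t:u(t)\ge a/20\}$ has mass $a/10$, so this interval meets both $E$ and $E^c$. By continuity it contains a point $t$ with $h(t)=3/4$. On $[t-\delta r(t),t+\delta r(t)]$ we have $h(1-h)\ge1/8$ by \eqref{eq:overlap}. By \eqref{eq:flat}, this set has mass at least $\delta u(t)/3\ge\delta a/60$.
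\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fast}]
Fix an admissible $\mu$, and let $\phi=c\Lambda^{-1/2}\le1/3$ be as in Lemma~\ref{lem:needle}. We claim that $\E_\mu[h(1-h)]\ge\phi\E_\mu h$ whenever $h(z)=Q_z(A)$ and $\E_\mu h\le1/2$. If this fails, then \eqref{eq:Psi} shows that both
\[
\phi h-h(1-h)\qquad\text{and}\qquad\tfrac23-h-\tfrac1{40}\Psi
\]
have positive mean under $\mu$. They are continuous by \eqref{eq:tv}. Multiply them by the density of $\mu$ and apply (R8), in $\real^p$ if $\omega$ is fixed and in $\real^{p+1}$ otherwise. In the second case, first multiply also by the log-concave function $\min\{1,j(\omega-\omega_*)_+\}$. This makes the products continuous on $\real^{p+1}$, and both integrals remain positive for large $j$.

We obtain a measure $\nu$ on a segment with $\E_\nu h<2/3$, $\E_\nu\Psi<27$ and $\E_\nu[h(1-h)]<\phi\E_\nu h$. A point mass cannot have these properties, because $\phi\le1/3$. For a nondegenerate segment they contradict Lemma~\ref{lem:needle}. This proves the claim.

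Consider the reversible chain $\zeta\to z\to\zeta'$ for the joint law $\mu(dz)Q_z(d\zeta)$. Its stationary flow out of $A$ is $\E_\mu[h(1-h)]$, and its Dirichlet form is $\E_\mu\Var(g\mid z)$. By (R7), every square integrable $g=g(\zeta)$ satisfies
\begin{equation}\label{eq:da}
\Var_\mu(g)\le C\Lambda\,\E_\mu\Var(g\mid z).
\end{equation}

Now extend the full posterior by $R'$, and put $g=\E[P_\beta f\mid\zeta]$. The triples $(\eta,\sigma,R')$ and $(\eta,\sigma,R)$ have the same law, and $P_\sigma P_\beta f=\E[P_\beta f\mid\eta,R]$. Hence
\[
\|g-P_\beta f\|=\|(I-P_\sigma)P_\beta f\|\le2\sqrt{\cE(f)}.
\]
It follows that $\|g-f\|\le3\sqrt{\cE(f)}$ and $\|g-P_\eta f\|\le4\sqrt{\cE(f)}$. Since $P_\eta f$ is a function of $z$, we have $\E\Var(g\mid z)\le16\,\cE(f)$. The conditional laws given $\min(\omega,\omega_*)$ are admissible. Averaging \eqref{eq:da} over them shows that $g$, and hence $f$, is within $C\sqrt{\Lambda\cE(f)}$ of a function of $\sigma$. The closest such function to $f$ is $\Pi f$.
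\end{proof}

\section{Proof of Theorem~\ref{thm:resolvent}}\label{app:resolvent}

As in averaging arguments for diffusions \citep{pavliotis}, we apply $I-P$ to a function of the slow variable and bound the remainders. Let $\Phi\in C_c^\infty(\real)$, and put $a=\Phi'$ and $g=L\Phi$. Such $g$ are dense in the centered functions of $\sigma$. Bochner's identity, Lemma~\ref{lem:m} and Proposition~\ref{prop:gamma} give
\begin{equation}\label{eq:a}
\|a'\|^2+\E[ma^2]\le\|g\|^2,\qquad\|a\|^2\le\|g\|^2/\gamma\le4\|g\|^2/N .
\end{equation}

\subsection{A Poincar\'e Inequality}

Given $(\beta,\eta)$, the variable $s$ has density proportional to $e^{-V}$, where $V(s)=(N+p)s+Re^{-2s}/2$. Thus $V'=N+p-W$ and $V''=2W$. Put $v=-a'+aV'$. Integration by parts gives $P_\sigma v=0$. Since $g=-a'+a(N-m)$,
\begin{equation}\label{eq:v}
v=g+r_1+r_2,\qquad r_1=a(m-W_1),\qquad r_2=a(p-W_2).
\end{equation}
By Lemma~\ref{lem:m} and \eqref{eq:a},
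\[
\Pi r_1=0,\quad\|r_1\|\le\|g\|,\qquad P_\beta r_2=0,\quad\|r_2\|^2=2p\|a\|^2\le8(p/N)\|g\|^2 .
\]
Put $T=\Lambda+p/N$, so that $\|v\|\le C\sqrt T\|g\|$. For $f\in L_0^2$, Proposition~\ref{prop:fast} yields
\[
|\langle g,f\rangle|\le\|v\|\|f-P_\sigma f\|+\|r_1\|\|f-\Pi f\|+\|r_2\|\|f-P_\beta f\|\le C\sqrt{T\cE(f)}\,\|g\| .
\]
Hence $\|\Pi f\|^2\le CT\cE(f)$. Another use of Proposition~\ref{prop:fast} gives
\begin{equation}\label{eq:poincare}
\|f\|^2\le CT\,\cE(f),\qquad f\in L_0^2 .
\end{equation}
By Lemma~\ref{lem:proj}, $\|P\|\le1-c/T$. In particular, $\cG=(I-P)^{-1}$ exists on $L_0^2$.

\subsection{The Poisson Equation}

Suppose that $r\in L_0^2$ satisfies $|\langle r,f\rangle|\le b\sqrt{\cE(f)}$ for all $f$. Lemma~\ref{lem:proj} with $f=\cG r$ gives $\sqrt{\cE(\cG r)}\le12b$. So $\|\cG r\|\le C\sqrt T\,b$ by \eqref{eq:poincare}. Since $\sqrt T\le\sqrt{T\Lambda}\le\Delta$, Proposition~\ref{prop:fast} and the definition of $\cE$ show that
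\begin{equation}\label{eq:small}
\|\cG r\|\le C\Delta\|r\|\qquad\text{if }\Pi r=0\text{ or }P_\sigma r=0 .
\end{equation}

Put $u=2(N+p)\Phi-aV'$. Differentiating in $s$ at fixed $(\beta,\eta)$ gives the exact identity
\[
u'=2(N+p)a-a'V'-2aW=(2a-a')V' .
\]
Let $r_3=(I-P_\sigma)(a'+u)$. By Lemma~\ref{lem:weighted}, applied conditionally on $(\beta,\eta)$, and by \eqref{eq:a},
\[
\|r_3\|\le\|a'\|+2\|2a-a'\|\le11\|g\| .
\]
We have $2(N+p)\Phi=v+a'+u$. Also $P\Phi=P_\sigma\Phi$, because $\Phi$ depends only on $\sigma$. Applying $I-P_\sigma$ and using \eqref{eq:v}, we get
\[
2(N+p)(I-P)\Phi=g+r_1+r_2+r_3 .
\]
Since $P_\beta r_2=0$, we have $Pr_2=0$ and $\cG r_2=r_2$. Apply $\cG$ to the last display, and use \eqref{eq:small} for $r_1$ and $r_3$. As $\Phi-\E\Phi=L^{-1}g$, the result is
\[
\|2(N+p)L^{-1}g-\cG g\|\le C\Delta\|g\| .
\]
Because $2N\|L^{-1}\|\le8$, we may replace $2(N+p)$ by $2p$. By density, the bound holds for $g=\Pi f$, for any $f\in L_0^2$. Finally, $\|\cG(f-\Pi f)\|\le C\Delta\|f\|$ by \eqref{eq:small}. This proves \eqref{eq:resolvent}. The assertions about asymptotic variance follow from \eqref{eq:avar}. \qed

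\section{Proof of Theorem~\ref{thm:rate}}\label{app:rate}

Let $\rho_2<1$ be the spectral radius of $P$ on complex $L_0^2$.

\subsection{Starting Values}

Fix any starting value $x_0=(\beta_0,\eta_0,\sigma_0^2)$. By Bayes' rule, the density of $P(x_0,\cdot)$ with respect to $\pi$ is
\[
h=\frac{\pi(s\mid\beta_0,\eta_0)\,\pi(\eta\mid\beta_0,s)}{\pi(\eta,s)}=\frac{\pi(s\mid\beta_0,\eta_0)}{\pi(\beta_0,s)}\;\pi(\beta_0\mid\eta,s).
\]
Put $b_0=\beta_0^T\Sigma_{\eta_0}^{-1}\beta_0$. As a function of $s$, the last fraction is proportional to $\exp\{-\omega^2b_0/2+\omega G(\beta_0)\}$. This is bounded, since $G(\beta_0)\le|\eta_0|\sqrt{b_0}$. The normal density $\pi(\beta_0\mid\eta,s)$ is at most $\omega^p\det(H_\eta)^{1/2}$. So, for a finite $C_0$ depending on the model and on $x_0$,
\[
h\le C_0\Big\{\omega\Big(1+\sum_k\eta_k^{-1}\Big)\Big\}^p .
\]
Under $P(x_0,\cdot)$, the variable $\omega^2$ has a gamma law, so $\omega$ has all exponential moments. Given $\omega$, the variable $\eta_k$ has density $q_x\le e^xq_0$ with $x=\omega|D_k\beta_0|$. Therefore $\int h^{1/(2p)}dP(x_0,\cdot)<\infty$, which means that $h\in L^{1+1/(2p)}(\pi)$.

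The operator $f\mapsto(P^*)^t(f-\E f)$ has norm at most $2$ on $L^1$ and at most $\|P\|^t$ on $L^2$. By the Riesz--Thorin theorem, its norm on $L^{1+1/(2p)}$ decays geometrically. This proves \eqref{eq:ge} for every $x_0$, with a common $\rho<1$.

Suppose now that $D_k\beta_0\ne0$ for all $k$, which holds for $\pi$-almost every $x_0$. Then $\omega/\eta_k=(x/\eta_k)/|D_k\beta_0|$, and the last bound in \eqref{eq:qmoments} gives $\int h\,dP(x_0,\cdot)<\infty$. Thus $h\in L^2(\pi)$, and the spectral radius formula gives $\rho_*\le\rho_2$.

\subsection{Upper Bound}

Put $\cG_0=2pL^{-1}\Pi$ and $T_0=\|\cG_0\|=2p/\gamma$. Let $\Delta_1=C\Delta\ge1$ be the bound in \eqref{eq:resolvent}. The map $z\mapsto w=1/(1-z)$ takes the spectrum of $P$ onto that of $\cG$. Since $\cG_0$ is self-adjoint and nonnegative, every such $w$ lies within $\Delta_1$ of $[0,T_0]$. In particular, $\mathrm{Re}\,w\ge|w|-2\Delta_1$. From the identity
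\[
\frac1{1-|z|}=|w|\;\frac{|w|+|w-1|}{2\,\mathrm{Re}\,w-1}
\]
we deduce that, for spectral points,
\begin{equation}\label{eq:zw}
\left|\frac1{1-|z|}-|w|\right|\le C\Delta\qquad\text{if }|w|\ge4\Delta_1 .
\end{equation}

Choose a spectral point $z_0$ of $P$ with $|z_0|=\rho_2$, and put $w_0=1/(1-z_0)$. It lies on the boundary of the spectrum, so there are unit vectors $f_j$ with $(P-z_0)f_j\to0$. Lemma~\ref{lem:proj} applied to $f_j$ gives $|1-z_0|\le42(1-\rho_2^2)$. Hence
\begin{equation}\label{eq:sector}
1/(1-\rho_2)\le84|w_0| .
\end{equation}
Use \eqref{eq:sector} if $|w_0|<4\Delta_1$, and use \eqref{eq:zw} with $|w_0|\le T_0+\Delta_1$ otherwise. In both cases,
\[
1/(1-\rho_*)\le1/(1-\rho_2)\le T_0+C\Delta .
\]

\subsection{Lower Bound}

Let $N\ge5$. We may assume that $T_0/\Delta_1$ exceeds a large universal constant, since otherwise the lower bound is trivial. By Proposition~\ref{prop:gamma}, the spectrum of $\cG_0$ above $40T_0/41$ consists of at most two eigenvalues, one of which is $T_0$. So one of the two circles with center $T_0$ and radius $2\Delta_1$ or $6\Delta_1$ stays at distance at least $2\Delta_1$ from the spectrum of $\cG_0$.

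This circle lies in the resolvent set of $\cG_0+\kappa(\cG-\cG_0)$ for all $\kappa\in[0,1]$. The associated Riesz projection is norm continuous in $\kappa$ and nonzero at $\kappa=0$, so it is nonzero at $\kappa=1$. Thus $\cG$ has a spectral point within $6\Delta_1$ of $T_0$. By \eqref{eq:zw},
\begin{equation}\label{eq:lower}
1/(1-\rho_2)\ge T_0-C\Delta .
\end{equation}

It remains to prove that $\rho_*=\rho_2$. By \eqref{eq:sector} and \eqref{eq:lower}, $|w_0|\ge4\Delta_1$. Then \eqref{eq:zw} gives
\[
|w_0|\ge T_0-C\Delta>40T_0/41+\Delta_1 .
\]
The operator $\cG$ is the sum of an operator of rank at most two and an operator of norm at most $40T_0/41+\Delta_1$. Hence $w_0$ is a pole of the resolvent of $\cG$, and $z_0$ is a pole of the resolvent of $P$.

Suppose that \eqref{eq:ge} holds with some $\rho<\rho_2$ and an almost everywhere finite $M$. Taking the smallest such $M$, we may assume that it is measurable. Let $f$ be bounded and centered, and let $g$ be bounded and supported on a set where $M$ is bounded. Then $\langle g,P^tf\rangle=O(\rho^t)$. By the Neumann series, $\langle g,(z-P)^{-1}f\rangle$ stays bounded as $z\to z_0$ with $|z|>\rho_2$. The leading Laurent coefficient $A$ of the resolvent at $z_0$ therefore satisfies $\langle g,Af\rangle=0$. Such $f$ are dense in $L_0^2$ and such $g$ are dense in $L^2(\pi)$, so $A=0$. This is a contradiction. Thus $\rho_*=\rho_2$, and \eqref{eq:lower} completes the proof. \qed

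\section{The Examples in Remark~\ref{rem:sharp}}\label{app:examples}

Both examples use the Bayesian lasso with $\lambda=1$ and $\alpha=\xi=0$.

\subsection{The Threshold}

Let $n,p\ge2$. Let $y$ and the first two columns of $X$ equal the same unit vector, and let the other columns be zero. With $J=\omega-\theta_1-\theta_2$, the density of $(\theta_1,\theta_2,\omega)$ is proportional to $\omega^{n-1}\exp\{-J^2/2-|\theta_1|-|\theta_2|\}$. Integration by parts, radially and in $\theta_1$, gives
\[
\E[J^2+|\theta_1|+|\theta_2|]=n+2,\qquad\E J^2=1+\E[J\,\mathrm{sign}\,\theta_1].
\]
The second identity implies that $\E J^2\le3$. So $n-1\le\E[|\theta_1|+|\theta_2|]\le n+2$.

Put $f=\theta_1-\theta_2$ and $b=\theta_1+\theta_2$, so that $|\theta_1|+|\theta_2|=\max(|b|,|f|)$. Given $(b,\omega)$, the density of $f$ is symmetric and constant on $[-|b|,|b|]$. Hence $\Pi f=0$ and $\|f\|^2\ge\E b^2/3$. It follows that $4\|f\|^2\ge\E[b^2+f^2]\ge(n-1)^2$.

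We next bound $\cE(f)$. Clearly $P_\eta f=f$. By \eqref{eq:qmoments}, $\|f-P_\beta f\|^2\le\E[\eta_1^2+\eta_2^2]\le n+4$. Given $(\beta,\eta)$, the variable $f$ is a multiple of $\sqrt W$, and $\Var\sqrt W\le1$. So $\|f-P_\sigma f\|^2\le\|f\|^2/(n+p)$. Thus $\cE(f)\le C\|f\|^2/n$. By Lemma~\ref{lem:proj},
\[
\|f\|^4=\langle f,(I-P)\cG f\rangle^2\le49\,\cE(f)\,\cE(\cG f)\le C\,\cE(f)\,\langle f,\cG f\rangle .
\]
Therefore $\langle f,\cG f\rangle\ge cn\|f\|^2$, whereas $L^{-1}\Pi f=0$. The left side of \eqref{eq:resolvent} is at least $cn$, while $\|2pL^{-1}\Pi\|\le8p/n$.

\subsection{The Range of $\gamma$}

Let $n>2$. Let $y$ and the first column of $X$ equal the same vector of length $\kappa$, and let the other columns be zero. The density of $\omega$ is proportional to $\omega^{n-1}\E e^{-|\omega+Z/\kappa|}$, where $Z\sim N(0,1)$. As $\kappa\to\infty$, its ratio to the $\text{Gamma}(n,1)$ density tends to one uniformly. By \eqref{eq:gamma}, $\gamma$ converges to the value for this gamma law, which has $m(\omega)=\omega$. That value is at least $n-1$ by \eqref{eq:intertwine}. It equals $n-1$ because $L\sigma=(n-1)\sigma-1$.

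\begin{thebibliography}{99}

\bibitem[Anderson(1955)]{anderson}
Anderson, T.~W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proceedings of the American Mathematical Society}, 6:170--176.

\bibitem[Badea et~al.(2012)]{badea}
Badea, C., Grivaux, S., and M\"uller, V. (2012). The rate of convergence in the method of alternating projections. \emph{St.\ Petersburg Mathematical Journal}, 23:413--434.

\bibitem[Bakry et~al.(2014)]{bakry}
Bakry, D., Gentil, I., and Ledoux, M. (2014). \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer.

\bibitem[Bobkov(2007)]{bobkov}
Bobkov, S.~G. (2007). On isoperimetric constants for log-concave probability distributions. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Mathematics 1910, 81--88. Springer.

\bibitem[Bonnefont and Joulin(2014)]{bonnefont}
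Bonnefont, M. and Joulin, A. (2014). Intertwining relations for one-dimensional diffusions and application to functional inequalities. \emph{Potential Analysis}, 41:1005--1031.

\bibitem[Borell(1974)]{borell}
Borell, C. (1974). Convex measures on locally convex spaces. \emph{Arkiv f\"or Matematik}, 12:239--252.

\bibitem[Chlebicka et~al.(2023)]{chlebicka}
Chlebicka, I., {\L}atuszy\'nski, K., and Miasojedow, B. (2023). Solidarity of Gibbs samplers: the spectral gap. arXiv:2304.02109.

\bibitem[Cui and Qin(2025)]{cui}
Cui, J. and Qin, Q. (2025). Convergence analysis of data augmentation algorithms in Bayesian lasso models with log-concave likelihoods. arXiv:2512.20041.

\bibitem[Gordin and Lif\v{s}ic(1978)]{gordin}
Gordin, M.~I. and Lif\v{s}ic, B.~A. (1978). The central limit theorem for stationary Markov processes. \emph{Soviet Mathematics Doklady}, 19:392--394.

\bibitem[Jin and Tan(2019)]{jin}
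Jin, R. and Tan, A. (2019). Fast Markov chain Monte Carlo for high dimensional Bayesian regression models with shrinkage priors. arXiv:1903.06964.

\bibitem[Karlin and Rinott(1980)]{karlin}
Karlin, S. and Rinott, Y. (1980). Classes of orderings of measures and related correlation inequalities. I. Multivariate totally positive distributions. \emph{Journal of Multivariate Analysis}, 10:467--498.

\bibitem[Khare and Hobert(2013)]{khare}
Khare, K. and Hobert, J.~P. (2013). Geometric ergodicity of the Bayesian lasso. \emph{Electronic Journal of Statistics}, 7:2150--2163.

\bibitem[Kyung et~al.(2010)]{kyung}
Kyung, M., Gill, J., Ghosh, M., and Casella, G. (2010). Penalized regression, standard errors, and Bayesian lassos. \emph{Bayesian Analysis}, 5:369--411.

\bibitem[Lawler and Sokal(1988)]{lawler}
Lawler, G.~F. and Sokal, A.~D. (1988). Bounds on the $L^2$ spectrum for Markov chains and Markov processes: a generalization of Cheeger's inequality. \emph{Transactions of the American Mathematical Society}, 309:557--580.

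\bibitem[Lee and Zhang(2024)]{lee}
Lee, H. and Zhang, K. (2024). Fast mixing of data augmentation algorithms: Bayesian probit, logit, and lasso regression. arXiv:2412.07999.

\bibitem[Lov\'asz and Simonovits(1993)]{lovasz}
Lov\'asz, L. and Simonovits, M. (1993). Random walks in a convex body and an improved volume algorithm. \emph{Random Structures and Algorithms}, 4:359--412.

\bibitem[Park and Casella(2008)]{park}
Park, T. and Casella, G. (2008). The Bayesian lasso. \emph{Journal of the American Statistical Association}, 103:681--686.

\bibitem[Pavliotis and Stuart(2008)]{pavliotis}
Pavliotis, G.~A. and Stuart, A.~M. (2008). \emph{Multiscale Methods: Averaging and Homogenization}. Springer.

\bibitem[Pr\'ekopa(1973)]{prekopa}
Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \emph{Acta Scientiarum Mathematicarum}, 34:335--343.

\bibitem[Rajaratnam and Sparks(2015)]{rajaratnam15}
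Rajaratnam, B. and Sparks, D. (2015). MCMC-based inference in the era of big data: a fundamental analysis of the convergence complexity of high-dimensional chains. arXiv:1508.00947.

\bibitem[Rajaratnam et~al.(2019)]{rajaratnam19}
Rajaratnam, B., Sparks, D., Khare, K., and Zhang, L. (2019). Uncertainty quantification for modern high-dimensional regression via scalable Bayesian methods. \emph{Journal of Computational and Graphical Statistics}, 28:174--184.

\bibitem[Vats(2017)]{vats}
Vats, D. (2017). Geometric ergodicity of Gibbs samplers in Bayesian penalized regression models. \emph{Electronic Journal of Statistics}, 11:4033--4064. arXiv:1609.04057.

\bibitem[Xu and Ghosh(2015)]{xu}
Xu, X. and Ghosh, M. (2015). Bayesian variable selection and estimation for group lasso. \emph{Bayesian Analysis}, 10:909--936.

\end{thebibliography}
\end{document}
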